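\documentclass[preprint, times]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the $2-\frac{1}{m}$ Bound for Repair Scheduling in Partially Automated Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
After a storm, a section of an electricity distribution network stays dark until every damaged line in it and upstream of it has been repaired. Tan, Das, Arabshahi and Kirschen showed that the total weighted energization time with $m$ repair crews can be approximated within a factor of $2-\frac{1}{m}$ in polynomial time, by using an optimal one-crew sequence as a priority list. We give a short, self-contained proof of this theorem. A lower bound on the cost is written as a sum of three terms, and one greedy order minimizes all three at once. This single identity both solves the one-crew problem and compares it with the $m$-crew problem. The proof needs no exchange argument, no linear program and no external scheduling theorem.
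\end{abstract}

\begin{keyword}
Power system resilience, Repair scheduling, Group soft precedence constraint, Local ratio
\end{keyword}

\maketitle

\section{Introduction}

Severe weather can damage many more distribution lines than a utility has crews, and the order of the repairs then determines how long customers wait for power. In a partially automated network only some of the lines carry switches. The switches cut the network into islands, and each island must be energized as a whole. Crews may work anywhere at any time, but their work benefits an island only when that island and all islands between it and the source are fully repaired.

Tan, Das, Arabshahi and Kirschen~\cite{tan2019partial} introduced this problem. Their main result is that an optimal sequence for one crew can be found in polynomial time and converted into a schedule for $m$ crews whose cost is at most $2-\frac1m$ times the optimum. In this paper, we give a simpler proof of that result.

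\subsection{Related Work}

The analysis in~\cite{tan2019partial} extends the one in~\cite{tan2019scheduling}, where every line has a switch. It has four ingredients:
\begin{enumerate}
\item[(i)] a reduction of the one-crew problem to $1 \mid outtree \mid \sum w_jC_j$, by a three-step exchange argument whose last step follows six classes of jobs;
\item[(ii)] the known polynomial-time solution of that problem, due to Horn~\cite{horn1972} and to Adolphson and Hu~\cite{adolphson1973};
\item[(iii)] a lower bound on the $m$-crew optimum, obtained by rebuilding an $m$-crew schedule as a one-crew sequence;
\item[(iv)] a list scheduling estimate, stated in terms of an auxiliary problem with infinitely many crews.
\end{enumerate}
The first two give the running time and the last two give the ratio. The same paper also analyzes an LP-based algorithm with the weaker ratio $2$, which we do not revisit.

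The list scheduling estimate goes back to Graham~\cite{graham1966}, and its use for converting one-machine schedules to Chekuri, Motwani, Natarajan and Stein~\cite{chekuri2001}. Groups of jobs without precedence constraints have been studied as customer orders~\cite{leung2006}; see~\cite{lindermayr2025} for more general models.

Our argument is an exact instance of the local ratio method of Bar-Yehuda and Even~\cite{baryehuda1985}, in which an objective is split into parts that one solution handles simultaneously. The part we split off takes the same value for every sequence. With weights and processing times interchanged, this is the invariance behind Queyranne's inequalities~\cite{queyranne1993}. Related reductions of weights or processing times lead to $2$-approximations in~\cite{mastrolilli2010,jager2023}. The closest exact arguments we know are the proofs by LP duality of Lawler's algorithm for hard series-parallel constraints, given by Goemans and Williamson~\cite{goemans2000} and by Paes Leme and Shmoys~\cite{paesleme}.

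\subsection{Our Results}

Section~\ref{sec:def} states the problem. In Section~\ref{sec:one}, we replace ingredients (i), (ii) and (iii) by one induction, based on eqn.~(\ref{eqn:split}). The idea is that an island that needs no repair can be merged into its parent, and that such an island can always be created by shortening all repairs in proportion to the weights. The induction applies directly to the energization times of an arbitrary schedule, ties included. Hence no schedule has to be sorted, rearranged or put into a normal form.

Section~\ref{sec:conv} deduces the tight ratio $2-\frac1m$ for every optimal one-crew sequence. This last step is Graham's argument, as in~\cite{tan2019partial}, without the auxiliary problem. The theorem and the greedy order are both known; our contribution is the proof in Section~\ref{sec:one}.

\section{Problem Definition}
\label{sec:def}

The lines of a radial network are partitioned into islands. The islands are the vertices of a rooted tree $P$, the group soft precedence graph, whose root contains the source. We write $I \preceq J$ if $I$ lies on the path from the root to $J$, including the case $I=J$. Line $j$ has a repair time $p_j \ge 0$. Island $J$ has the total repair time $p_J := \sum_{j\in J}p_j$ and a weight $\omega_J>0$, the total weight of its nodes. The root may also have weight $0$.

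There are $m$ identical crews, available from time $0$. Each line is repaired without interruption by one crew, and a crew handles one line at a time. If line $j$ is completed at time $C_j$, the energization times and the cost of the schedule are
\begin{align}
E_J := \max_{I \preceq J}\ \max_{j \in I}\ C_j, \qquad H := \sum_J \omega_J E_J,
\label{eqn:cost}
\end{align}
where an empty maximum is $0$. Let $H^{m,*}$ denote the minimum cost with $m$ crews. A \emph{sequence} is a one-crew schedule without idle time.

A real vector $x$ indexed by the islands is \emph{monotone} if $x_I \le x_J$ whenever $I \preceq J$. By eqn.~(\ref{eqn:cost}), the vector $E$ of any schedule is monotone. We identify an order $\pi$ of the islands with its vector of positions, so $\pi$ is monotone exactly when each island comes after its parent. Finally, define
\begin{align}
V(x) := \sum_{I,J:\ x_I \le x_J} p_I\,\omega_J ,
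\label{eqn:V}
\end{align}
where the sum is over ordered pairs and includes $I=J$. Thus $V$ charges each island for the work in all islands that come no later than it. Note that $V(x)$ depends only on the relative order of the entries of $x$.

\section{A Conversion Algorithm}

We first find an order that minimizes $V$ and show that it is optimal for one crew. We then pass from one crew to $m$ crews.

\subsection{The case of a single crew}
\label{sec:one}

Algorithm~\ref{alg:order} uses only the tree $P$ and the numbers $p_J$ and $\omega_J$. For the sake of the recursion, the algorithm and Lemma~\ref{lem:order} allow the repair time of the root to be any real number.

\begin{algorithm}[H]
\caption{Ordering the islands}
\label{alg:order}
\begin{algorithmic}[1]
\STATE If $P$ has only one island, return it.
\STATE Choose a non-root island $K$ with the smallest ratio $\lambda := p_K/\omega_K$, and let $U$ be its parent. Put $p'_I := p_I-\lambda\,\omega_I$ for every island $I$.
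\STATE Form a smaller instance with repair times $p'$ by deleting $K$, attaching its children to $U$, and adding $\omega_K$ to the weight of $U$.
\STATE Order the smaller instance recursively, and insert $K$ immediately after $U$.
\end{algorithmic}
\end{algorithm}

The choice of $K$ gives $\lambda \ge 0$, $p'_K=0$, and $p'_I\ge0$ for every non-root island $I$. In particular, the smaller instance is a valid input.

\begin{lemma}
\label{lem:order}
The order $\pi$ returned by Algorithm~\ref{alg:order} is monotone, and $V(\pi)\le V(x)$ for every monotone vector $x$.
\end{lemma}

\begin{proof}
We use induction on the number of islands, the case of one island being trivial. The recursive order is monotone and places the children of $K$ after $U$. Inserting $K$ immediately after $U$ therefore gives a monotone order.

Let $x$ be monotone. Deleting its entry $x_K$ leaves a monotone vector $x'$ for the smaller instance, whose function~(\ref{eqn:V}) we denote by $V'$. Then
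\begin{align}
V(x) \;=\; \lambda \sum_{I,J:\ x_I\le x_J}\omega_I\,\omega_J
\;+\; \omega_K \sum_{I:\ x_U<x_I\le x_K} p'_I
\;+\; V'(x').
\label{eqn:split}
\end{align}
Indeed, substituting $p_I=\lambda\omega_I+p'_I$ in eqn.~(\ref{eqn:V}) gives the first term plus $\sum_J\omega_J\sum_{I:\,x_I\le x_J}p'_I$. Since $p'_K=0$, this last expression differs from $V'(x')$ only in that the weight $\omega_K$ is charged up to $x_K$ instead of $x_U$. The difference is the second term.

The choice $x=\pi$ minimizes each of the three terms.
\begin{itemize}
\item The first sum counts each $\omega_I^2$ once. It counts each pair of distinct islands once if they are not tied, and twice if they are. The order $\pi$ has no ties.
\item The second sum is nonnegative, because $x_I>x_U$ excludes the root. For $\pi$ it consists of $p'_K=0$ alone.
\item The third term is minimized by the induction hypothesis. \qedhere
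\end{itemize}
\end{proof}

Let $\mathbf S^\pi$ be a sequence that repairs the islands one after another in the order $\pi$, taking the lines within an island in any order. Let $H^\pi$ be its cost.

\begin{proposition}
\label{prop:lower}
For every $m\ge1$, $H^\pi\le m\,H^{m,*}$. In particular, $H^\pi=H^{1,*}$.
\end{proposition}

\begin{proof}
Let $E$ be the vector of energization times of an optimal $m$-crew schedule. Then
\begin{align}
H^\pi \;\le\; V(\pi) \;\le\; V(E) \;\le\; m\,H^{m,*}.
\label{eqn:chain}
\end{align}
The first inequality holds because $\pi$ is monotone, so $\mathbf S^\pi$ energizes $J$ by time $\sum_{I:\,\pi_I\le\pi_J}p_I$. The second is Lemma~\ref{lem:order}. For the third, the $m$ crews finish all islands with $E_I\le E_J$ by time $E_J$, so $\sum_{I:\,E_I\le E_J}p_I\le mE_J$. Taking $m=1$ shows that $\mathbf S^\pi$ is optimal for one crew.
\end{proof}

With $k$ islands, Algorithm~\ref{alg:order} performs $O(k^2)$ arithmetic operations, and for rational data its numbers have polynomial size. To see the latter, let $a_J$ and $b_J$ be the total original repair time and weight of $J$ and all islands merged into it so far, and let $\Lambda$ be the sum of the values of $\lambda$ used so far. Each round preserves the property that $J$ has weight $b_J$ and repair time $a_J-\Lambda b_J$, and it ends with $\Lambda=a_K/b_K$. This also shows that $K$ minimizes $a_K/b_K$, so the merges are those of the classical ratio rule for trees~\cite{horn1972,adolphson1973}.

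\subsection{The conversion and its performance bound}
\label{sec:conv}

Algorithm~\ref{alg:convert} is the conversion algorithm of~\cite{tan2019partial}.

\begin{algorithm}[H]
\caption{From one crew to $m$ crews}
\label{alg:convert}
\begin{algorithmic}
\STATE \textit{Take any optimal one-crew sequence, for example $\mathbf S^\pi$. Go through its lines in order, and give each line to a crew that is first to finish the work already assigned.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\cite{tan2019partial}, Theorem 4]
\label{thm:main}
For every optimal one-crew sequence, Algorithm~\ref{alg:convert} returns a schedule of cost $H^m\le\left(2-\frac1m\right)H^{m,*}$. Such a schedule can be computed in polynomial time.
\end{theorem}

\begin{proof}
We use the superscript $1$ for the given sequence, $m$ for the converted schedule, and $*$ for an optimal $m$-crew schedule. When line $j$ is assigned, the loads of the crews add up to $C^1_j-p_j$, and the smallest of them is its starting time $C_j^m-p_j$. Hence $mC^m_j\le C^1_j+(m-1)p_j$.

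Fix an island $J$ with $E_J^m>0$, and let $j$ be a line attaining the maximum that defines $E^m_J$. This line lies in $J$ or upstream of $J$, so $C^1_j\le E^1_J$ and $p_j\le C_j^*\le E^*_J$. Therefore
\begin{align}
m\,E^m_J \;\le\; E^1_J+(m-1)\,E^*_J ,
\end{align}
which also holds when $E_J^m=0$. Multiplying by $\omega_J$, summing over $J$ and applying Proposition~\ref{prop:lower}, we obtain
\begin{align}
m\,H^m \;\le\; H^{1,*}+(m-1)\,H^{m,*} \;\le\; (2m-1)\,H^{m,*}.
\end{align}
Algorithm~\ref{alg:order} supplies the optimal sequence $\mathbf S^\pi$ in polynomial time, and the conversion makes one pass through it.
\end{proof}

Graham's example~\cite{graham1966} shows that the factor is tight for every $m$. Take a single island with $m(m-1)$ lines of repair time $1$ and one line of repair time $m$. Every sequence is optimal for one crew. If the long line is listed last, Algorithm~\ref{alg:convert} finishes at time $2m-1$, whereas reserving one crew for that line allows all work to end at time $m$.

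If the running time is of no concern, even Section~\ref{sec:one} can be omitted. The ratio uses only $H^{1,*}\le mH^{m,*}$, and the standard one-machine comparison (see~\cite{chekuri2001}) gives this when applied to lines instead of islands. Let one crew repair the lines in nondecreasing order of $C^*_j$. The work up to and including line $j$ was done by $m$ crews by time $C^*_j$, so the single crew completes $j$ by time $mC^*_j$, and eqn.~(\ref{eqn:cost}) gives the inequality.

\section{Conclusion and Future Work}

We have proved the $2-\frac1m$ guarantee for repair scheduling in partially automated networks, together with its polynomial running time, from one identity and Graham's averaging argument. The link with classical sequencing comes out as a consequence. On monotone orders, $V$ is the objective of $1\mid outtree\mid\sum w_jC_j$ with islands as jobs, so eqn.~(\ref{eqn:chain}) with $m=1$ shows that this problem and the one-crew repair problem have the same optimal value.

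The identity relies on each non-root island having a unique parent to receive its weight. It would be interesting to know whether an approximate version holds in reconfigurable networks, where an island can be supplied along several paths.

\end{document}
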